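\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\1{\mathbf{1}}
\def\cH{\mathcal{H}}
\def\cX{\mathcal{X}}
\def\cD{\mathcal{D}}
\def\Err{\mathtt{Err}}
\def\Dis{\mathtt{Dis}}
\def\DIS{\mathtt{DIS}}

\title{Actively Recruiting Public Data for Private Learning:\\ Exponential Savings and a Trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unlabeled public data make every VC class learnable under differential privacy. However, the people in the public sample get no privacy for their features, and whenever any of them are needed, excess risk $\alpha$ requires $\Omega(1/\alpha)$ of them. This lower bound assumes that the public sample is drawn passively. We let the learner recruit it: the learner posts a differentially private eligibility rule, and one eligible person publishes an unlabeled feature vector. We prove that for every VC class the number of volunteers needed is $0$, $\Theta(\log(1/\alpha))$ or $\Theta(1/\alpha)$. All three cases occur, and a class falls in the same case for realizable and agnostic learning. Halfspaces, neural networks with ReLU, sigmoid or softmax units, and all other o-minimal models with $W$ real parameters need only $O(W\log(1/\alpha))$ volunteers, under pure differential privacy and with no assumption on the distribution or the noise. This bound is tight for halfspaces. The slow case occurs already in VC dimension two.
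\end{abstract}

\section{Introduction}

Differential privacy (DP) \citep{dwork2006} rules out some very simple learning tasks. Even thresholds on the real line cannot be learned privately \citep{almm2019}. A standard remedy is to give the learner an unlabeled public sample from the same population. With it, every class of finite VC dimension $d$ becomes learnable \citep{bns2016,abm2019}. This is also the setting of the Private Aggregation of Teacher Ensembles (PATE) \citep{papernot2017,bassily2018}.

\citet{liu2021} brought the theory of active learning to this setting. Their student asks the private teachers to label only informative public points, which saves privacy budget. Their algorithm still starts from $\tilde O(d/\alpha)$ published records to reach excess risk $\alpha$. They regard this as essentially optimal because of a theorem of \citet{abm2019}: a class needs either no public data or $\Omega(1/\alpha)$ public points, however large the private sample is.

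The public sample is thus where the model gives up privacy completely, and it has to grow in proportion to $1/\alpha$. We ask whether active learning can reduce this cost. Instead of choosing which public records to label, the learner chooses whom to invite to become public.

\begin{center}
\fbox{\parbox{0.9\textwidth}{Private learning with \emph{calls for volunteers}:
\begin{enumerate}
\item The learner holds a labeled private dataset.
\item It posts an eligibility rule on the feature space.
\item One eligible member of the population publishes a feature vector, without a label.
\item After $m$ such calls, the learner outputs a classifier.
\end{enumerate}
The posted rules and the classifier must together be DP for every private record.}}
\end{center}

\begin{table}[t]
\centering
\caption{Number of public points needed for excess risk $\alpha$. The passive bounds are due to \citet{abm2019}, \citet{blm2020} and \citet{hklm2022}. The last row concerns the dependence on $\alpha$ for a fixed class.}
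\label{tab:summary}
\medskip
\begin{tabular}{lcc}
\hline
Hypothesis class & Passive sample & Calls (this paper)\\
\hline
Halfspaces in $\R^r$ & $\Omega(1/\alpha)$, $O(r/\alpha)$ & $\Theta(r\log(1/\alpha))$\\
Definable with $W$ parameters & $O(d/\alpha)$ & $O(W\log(1/\alpha))$\\
Short paths in expanders ($d=2$) & $\Theta(1/\alpha)$ & $\Theta(1/\alpha)$\\
Any VC class & $0$ or $\Theta(1/\alpha)$ & $0$, $\Theta(\log(1/\alpha))$ or $\Theta(1/\alpha)$\\
\hline
\end{tabular}
\end{table}

\paragraph{Summary of results.} We prove the following; see also Table~\ref{tab:summary}.
\begin{enumerate}
\item Every VC class needs $0$, $\Theta(\log(1/\alpha))$ or $\Theta(1/\alpha)$ volunteers, and the case is the same for realizable and agnostic learning (Theorem~\ref{thm:main}). The main step is a gap theorem: beating the rate $1/\alpha$ by a universal constant factor, at a single accuracy, already implies a logarithmic bound (Theorem~\ref{thm:gap}).
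\item Every class defined by $W$ real parameters in an o-minimal structure is agnostically and properly learnable under pure DP with $O(W\log(1/\alpha))$ volunteers (Theorem~\ref{thm:tame}). The hidden constant is universal. No noise condition or disagreement coefficient appears.
\item Halfspaces in $\R^r$ need $\Omega(r\log(1/\alpha))$ volunteers (Theorem~\ref{thm:log}), and a class of VC dimension two needs $\Omega(1/\alpha)$ (Theorem~\ref{thm:linear}). Both bounds hold for improper learners, approximate DP and arbitrarily large private samples.
\end{enumerate}

\paragraph{Motivation and applicability.} \citet{liu2021} suggest obtaining public data by rewarding people who opt in. Such a campaign can state eligibility criteria, as a clinical study does. People check the criteria on their own data, so the learner never sees the record of anyone who does not volunteer. Our results concern the number of people involved. The algorithms are not computationally efficient in general. For halfspaces the private sample size is the usual $\tilde O(r/\alpha^2+r/(\alpha\epsilon))$. For general models, the coefficient of its $1/(\alpha\epsilon)$ term depends on the class and can be very large.

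\section{Related Work}

\subsection{Private Learning with Public Data}
\citet{bns2016} introduced learning with an unlabeled public sample. \citet{abm2019} proved the passive dichotomy, and \citet{hklm2022} removed a logarithmic factor from the upper bound. Oracle-efficient algorithms were given by \citet{bassily2018}, \citet{liu2021} and \citet{block2024}. In all of these works the public sample is i.i.d. Our calls are a finite-population form of conditional sampling \citep{cfgm2013,crs2015}. To our knowledge, such sampling has not been studied as a source of public data for private learning.

\subsection{Active Learning and Privacy}
\citet{bf2013} and \citet{bns2015} reduce the number of labels collected from private individuals. \citet{liu2021} reduce the number of pseudo-labels released by the teachers. \citet{yan2026} reduces the cost of answering a given stream of prediction queries. We count a different resource, the number of feature vectors that are ever published.

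\subsection{Theory of Private Learning}
A class is learnable under approximate DP without public data exactly when its Littlestone dimension is finite \citep{almm2019,blm2020}. See \citet{my2026} and \citet{ds2026} for recent quantitative bounds. Our lower bounds follow \citet{almm2019} in using Ramsey's theorem to make a learner insensitive to everything but order. One of them also uses a crude form of the max-information bound of \citet{rrst2016}, which we reprove. Our passage to the agnostic setting adapts the relabeling method of \citet{bns2015}.

\subsection{Point Location and Boosting}
Our algorithm for parametric models has the structure of point location by random sampling \citep{cs1989,meiser1993}. This structure also underlies active learning with comparison queries \citep{klmz2017} and distributed learning of halfspaces \citep{bkms2021}. The cells we use come from vertical decomposition \citep{cegs1991}; see \citet{cgs2020} for o-minimal structures, and \citet{ehks2020} for the fact that a linear cell in $\R^W$ has $2W$ defining constraints. We include the construction for completeness. The gap theorem combines an argument in the style of the dense model theorem \citep{rttv2008} with confidence-rated boosting \citep{ss1999}. Its intermediate task is a private analogue of learning with abstention under covariate shift \citep{gkkm2020}.

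\section{Preliminaries}

\subsection{Symbols and Notations}
Let $\cH\subseteq\{0,1\}^{\cX}$ have VC dimension $d<\infty$. For a distribution $\cD$ on $\cX\times\{0,1\}$ with marginal $\cD_\cX$, write $\Err(h)=\P[h(x)\ne y]$ and $\Dis(h,h')=\P[h(x)\neq h'(x)]$. The excess risk of $h$ is $\Err(h)-\inf_{h'\in\cH}\Err(h')$. We call $\cD$ \emph{realizable} if some $h\in\cH$ has $\Err(h)=0$. The region of disagreement of $V\subseteq\cH$ is
\[
\DIS(V)=\{x: h(x)\ne h'(x)\text{ for some }h,h'\in V\}.
\]
For a measure $P$ and a function $g$ we write $P(g)=\int g\,dP$. The notation $\tilde O$ hides logarithmic factors. We make the usual measurability assumptions.

\subsection{Private Learning with Calls}

\begin{definition}[Learner with calls]
A learner with parameters $(n,m,M)$ receives a private dataset $S\in(\cX\times\{0,1\})^n$. In round $t=1,\dots,m$ it posts a \emph{call} $g_t:\cX\to[0,1]$ and receives an answer in $\cX\cup\{\perp\}$. It then outputs $\hat h:\cX\to\{0,1\}$. The \emph{transcript} consists of the calls, the answers and $\hat h$.

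The learner is $(\epsilon,\delta)$-DP if, for every adaptive rule that produces the answers without access to $S$, every $S,S'$ that differ in one record, and every set $E$ of transcripts,
\[
\P_S[E]\le e^{\epsilon}\,\P_{S'}[E]+\delta .
\]
When the learner is \emph{run on $\cD$}, we draw $S\sim\cD^n$, and each call $g$ is shown in turn to a fresh \emph{crowd} of $M$ people drawn i.i.d.\ from $\cD_\cX$. A person with features $x$ volunteers with probability $g(x)$. The answer is the feature vector of the first volunteer, or $\perp$ if there is none.
\end{definition}

The passive model is the case $g_t\equiv1$. The finite crowd prevents the learner from sampling regions of negligible probability.

\begin{definition}[Public complexity]\label{def:complexity}
Let $m_\cH(\alpha)$ be the least $m$ with the following property. There is a crowd size $M$ such that, for every $\delta\in(0,1/2)$, some $(1,\delta)$-DP learner with parameters $(n,m,M)$ and $n\le\mathrm{polylog}(1/\delta)$ has $\E[\Err(\hat h)]\le\alpha$ on every realizable $\cD$. The crowd size and the polylogarithm may depend on $\cH$ and $\alpha$. Define $m^{\rm ag}_\cH(\alpha)$ in the same way, requiring expected excess risk at most $\alpha$ on every $\cD$.
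\end{definition}

\begin{lemma}[Answers to a call]\label{lem:answer}
Let $g$ be a call, let $P,P'$ be distributions on $\cX$, and put $c=\min\{M,1/P(g)\}$.
\begin{enumerate}
\item[(a)] If the crowd is drawn from $P$, the answer lies in a set $I\subseteq \cX$ with probability at most $c\,P(g\1_I)$.
\item[(b)] The answers under $P$ and $P'$ are within total variation distance $c\int g\,d|P-P'|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Under $P$, the expected number of people asked is $\sum_{j=0}^{M-1}(1-P(g))^j\le c$. Each person asked volunteers a point of $I$ with probability $P(g\1_I)$. A person's response is a point or a refusal, and its laws under $P$ and $P'$ can be coupled to differ with probability at most $\int g\,d|P-P'|$. Sum over the people asked.
\end{proof}

\subsection{Known Results}\label{sec:known}
We use the following facts.
\begin{enumerate}
\item[(F1)] \emph{Exponential mechanism} \citep{mt2007}. Given $N$ options with scores $s$ of sensitivity $\Delta$, sampling with probability proportional to $e^{-\epsilon s/(2\Delta)}$ is $(\epsilon,0)$-DP. With probability $1-\beta$, the selected score is within $(2\Delta/\epsilon)\ln(N/\beta)$ of the minimum.
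\item[(F2)] If $\cH$ has finite Littlestone dimension, it has a $(1,\delta)$-DP realizable learner with expected error $\alpha$ that uses $O_{\cH,\alpha}(\log(1/\delta))$ examples and no public data \citep{blm2020}. Otherwise $\cH$ realizes all thresholds on arbitrarily long sequences of points \citep[Theorem~3]{almm2019}.
\item[(F3)] \emph{One-inclusion graphs} \citep{hlw1994}. A set $C$ of binary vectors with VC dimension at most $d$ contains at most $d|C|$ pairs at Hamming distance one. There is a non-private learner whose expected error on $m$ realizable examples is at most $d/(m+1)$.
\item[(F4)] \emph{O-minimal structures on the real field} \citep{vdd1998}. Definable sets are closed under Boolean operations and projections, and are Borel. In a definable family of subsets of $\R$, the number of boundary points of a member is uniformly bounded. The real field with the exponential function is o-minimal \citep{wilkie1996}.
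\end{enumerate}
We call $\cH=\{h_w:w\in\R^W\}$ \emph{definable with $W$ parameters} if $\cX\subseteq\R^q$ and the map $(w,x)\mapsto h_w(x)$ is definable in an o-minimal structure. By Wilkie's theorem, this covers every fixed architecture built from arithmetic, comparisons, exponentials and logarithms.

\section{Main Results}

\begin{theorem}[Trichotomy]\label{thm:main}
Every class $\cH$ of finite VC dimension satisfies exactly one of the following as $\alpha\to0$:
\begin{enumerate}
\item[(i)] $m_\cH(\alpha)=m^{\rm ag}_\cH(\alpha)=0$ for all $\alpha$;
\item[(ii)] $m_\cH(\alpha)$ and $m^{\rm ag}_\cH(\alpha)$ are both $\Theta(\log(1/\alpha))$;
\item[(iii)] $m_\cH(\alpha)$ and $m^{\rm ag}_\cH(\alpha)$ are both $\Theta(1/\alpha)$.
\end{enumerate}
Case (i) holds exactly when $\cH$ has finite Littlestone dimension. Every other definable class is in case (ii). Some class of VC dimension two is in case (iii).
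\end{theorem}

Section~\ref{sec:tame} treats definable classes. Section~\ref{sec:gap} excludes rates between (ii) and (iii), and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:agnostic} handles the agnostic setting and assembles the proof.

\subsection{Exponential Savings for Parametric Models}\label{sec:tame}

Disagreement-based active learning keeps a version space $V$ and requests labels in $\DIS(V)$. This need not shrink $\DIS(V)$, even for halfspaces in the plane without noise \citep{hanneke2014}. A private dataset can answer richer questions than a labeler. Given any short list of subsets of $V$, it can name one that contains a nearly optimal hypothesis. We use the volunteers only to write down a list in which the right answer has a small region of disagreement.

\begin{theorem}[Utility guarantee of Algorithm~\ref{alg:zoom}]\label{thm:tame}
Let $\cH$ be definable with $W\ge1$ parameters. There is a constant $N=N(\cH)$ with the following property. Let $\alpha,\beta\in(0,1/2)$ and $\epsilon\in(0,1]$, and set
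\[
T=\big\lceil4\log_2(2/\alpha)+8\ln(3/\beta)\big\rceil,\qquad
n\ge\frac{200\,T^2\ln(3T(N+1)/\beta)}{\alpha\epsilon}.
\]
Algorithm~\ref{alg:zoom} with $k=2W$ is $(\epsilon,0)$-DP and makes at most $64WT$ calls, with crowd size $O(\log(2W)/\alpha)$. For every $\cD$, with probability at least $1-\beta$, its output $\hat h\in\cH$ satisfies $\Dis(\hat h,h)\le\alpha$ for some $h\in\cH$ whose empirical risk on the subsample $S_0$ is within $\alpha/8$ of the minimum.

For halfspaces in $\R^r$ one can take $W=r+1$ and $\ln N=O(r\log(2r))$.
\end{theorem}

\begin{remark}[Excess risk]
Every learning bound for approximate empirical risk minimizers applies to $\hat h$, with an additional $O(\alpha)$. In particular, expected agnostic excess risk $\alpha$ is achieved with
\[
m=O\Big(W\log\frac1\alpha\Big),\qquad n=O\Big(\frac d{\alpha^2}\Big)+\tilde O\Big(\frac{\log (N+1)}{\alpha\epsilon}\Big).
\]
Under the Tsybakov noise condition with exponent $\tau$, in the form used by \citet{liu2021}, the first term of $n$ becomes $\tilde O(d/\alpha^{2-\tau})$ \citep[Lemma~3.1]{hanneke2014}. Stated as a rate, the term $d/m$ in their bounds is replaced by $e^{-\Omega(m/W)}$.
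\end{remark}

The algorithm needs one geometric property of the class.

\begin{definition}[Cells]\label{def:cells}
The class $\cH$ has \emph{cells of order $k$} if to each finite $Y\subseteq\cX$ and each $h\in\cH$ one can assign a cell $C_Y(h)\subseteq\cH$ containing $h$, and a set $B_Y(h)\subseteq Y$ of size at most $k$, such that:
\begin{enumerate}
\item[(a)] all members of $C_Y(h)$ agree on $Y$;
\item[(b)] $C_{Y'}(h)=C_Y(h)$ whenever $B_Y(h)\subseteq Y'\subseteq Y$;
\item[(c)] for some finite $N$, every $Y$ with $|Y|\le32k$ has at most $N$ distinct cells.
\end{enumerate}
\end{definition}

\begin{algorithm}[t]
\caption{Private learning by recruiting from the region of disagreement}\label{alg:zoom}
\textbf{Input:} private dataset of size $n$, cells of order $k$, parameters $\alpha,\epsilon,T$.
\begin{algorithmic}[1]
\STATE Let $n_1=\lfloor n/(2T)\rfloor$ and $n_0=Tn_1$. Take disjoint subsamples $S_0$ of size $n_0$ and $S_1,\dots,S_T$ of size $n_1$. Let $\hat e(V)$ be the least empirical risk on $S_0$ over $V$, and let $\hat\cD_t$ be the empirical distribution of the features in $S_t$.
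\STATE $V\leftarrow\cH$, $b\leftarrow1$, $\rho\leftarrow\alpha/(12T)$, $M\leftarrow\lceil8\ln(128k)/\alpha\rceil$.
\FOR{$t=1,\dots,T$, as long as $b>\alpha$}
\STATE Post the call $\1_{\DIS(V)}$ a total of $32k$ times. Let $Y$ be the set of points received.
\STATE Give the option \textsc{skip} the score $\rho$. Give each distinct set $V'=V\cap C_Y(h)$, $h\in V$, the score
\[
s(V')=\max\Big\{\hat e(V')-\hat e(V),\ \frac{\hat\cD_t(\DIS(V'))-b/4}{T}\Big\}.
\]
\STATE Select an option with probability proportional to $\exp(-\epsilon n_0s/(4T))$.
\STATE If a set $V'$ was selected, then $V\leftarrow V'$ and $b\leftarrow b/2$.
\ENDFOR
\end{algorithmic}
\textbf{Output:} a member of $V$, chosen by a rule that depends only on $V$.
\end{algorithm}

\begin{lemma}[Vertical decomposition]\label{lem:cells}
A definable class with $W$ parameters has cells of order $2W$. For halfspaces, one can take $N\le2^{64W}(64W+1)^{2W}$.
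\end{lemma}
\begin{proof}
We construct cells in parameter space, and represent each hypothesis by one parameter vector. All ties are broken by a fixed order on $\cX\times\mathbb N$.

We prove a more general statement by induction on $W$. Let $\phi(w,x,a)$ be a definable function with finitely many values, where $a$ is an auxiliary parameter. Then for each $a$ there are definable cells $C_Y(w)\ni w$, and sets $B_Y(w)$ of size at most $2W$, with three properties: $\phi(\cdot,y,a)$ is constant on the cell for each $y\in Y$; property (b) holds; and the number of cells is bounded in terms of $\phi$ and $|Y|$ alone. For $W=0$ there is nothing to prove.

Write $w=(u,t)$ with $t\in\R$. By (F4), the function $\phi(u,\cdot,y,a)$ fails to be locally constant at no more than $J$ points, where $J$ depends only on $\phi$. Let $f_{y,j}(u)$ be the $j$th of these points, when it exists. Given $w$ and $Y$, define a set $I(u')\subseteq\R$ for every $u'\in\R^{W-1}$ as follows.
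\begin{itemize}
\item If $t=f_{y,j}(u)$ for some $y\in Y$ and some $j$, choose the first such pair and let $I(u')=\{f_{y,j}(u')\}$.
\item Otherwise choose, among the $f_{y,j}$ with $y\in Y$, the functions $f^-$ and $f^+$ whose values at $u$ are nearest to $t$ from below and from above. Use $-\infty$ or $+\infty$ if there is none. Let $I(u')=(f^-(u'),f^+(u'))$.
\end{itemize}
Set $I(u')=\emptyset$ where a chosen function is undefined. Now put
\[
\phi'(u',x)=\{\phi(u',t',x,a):t'\in I(u')\}.
\]
This function has finitely many values. It is one of finitely many definable functions, with auxiliary parameter given by $a$ and the at most two chosen points of $Y$. Let $C'$ and $B'$ be given by the induction hypothesis for $\phi'$, $u$ and $Y$. Define
\[
C_Y(w)=\{(u',t'):u'\in C',\ t'\in I(u')\},
\]
and let $B_Y(w)$ be $B'$ together with the chosen points.

For $y\in Y$, the function $\phi(u,\cdot,y,a)$ is constant on $I(u)$, so $\phi'(u,y)$ is a singleton. The same singleton is the value of $\phi'(\cdot,y)$ on all of $C'$. Hence $\phi(\cdot,y,a)$ is constant on the cell. Deleting points outside $B_Y(w)$ changes neither $I$ nor $C'$, which gives (b). There are at most $2(J|Y|+1)^2$ choices of $I$, and each leads to boundedly many $C'$.

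For halfspaces we keep a single inequality for each point. Each $y\in Y$ gives a strict or weak linear inequality on the parameter, stating that $y$ gets the label $h_w(y)$. Among the inequalities that bound the last coordinate from below, choose the tightest one at $u$, preferring a strict one in case of a tie. Do the same from above. Replace each lower or upper inequality by the condition on $u'$ that the chosen inequality of the same kind implies it on the line over $u'$. This is again a single strict or weak linear inequality, and $u$ satisfies it. Keep the inequalities that do not involve the last coordinate, and recurse to obtain $C'$. The cell consists of the $(u',t')$ with $u'\in C'$ that satisfy the chosen inequalities. Properties (a) and (b) follow as before. A cell is determined by the labels of $Y$ and at most $2W$ choices, so there are at most $2^{|Y|}(|Y|+1)^{2W}$ cells.
\end{proof}

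\begin{lemma}[A random cell has little disagreement]\label{lem:loo}
Suppose $\cH$ has cells of order $k$. Fix $h\in\cH$ and a distribution $\mu$ on $\cX$. If $Y$ consists of $j$ independent draws from $\mu$, then $\E[\mu(\DIS(C_Y(h)))]\le k/(j+1)$.
\end{lemma}
\begin{proof}
Take $j+1$ draws. By (b), for all but at most $k$ of them, deleting the draw leaves the cell of $h$ unchanged. By (a), such a draw lies outside the region of disagreement of the cell built from the other $j$. The claim follows by symmetry.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tame}]
The list of options depends only on the answers and on earlier selections. Each score has sensitivity at most $2/n_0$. Thus each round is $(\epsilon/T,0)$-DP by (F1), and privacy follows by composition.

For utility, note that $n_0\ge96T^2\ln(3T(N+1)/\beta)/(\alpha\epsilon)$. Each of the following two events has probability at least $1-\beta/3$.
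\begin{enumerate}
\item In every round the selected score is within $\rho/2$ of the minimum. This follows from (F1).
\item In every round, every listed $V'$ with $\cD_\cX(\DIS(V'))>b/2$ has $\hat\cD_t(\DIS(V'))>3b/8$, and every listed $V'$ with $\cD_\cX(\DIS(V'))\le b/8$ has $\hat\cD_t(\DIS(V'))\le b/4$. Indeed, $S_t$ is independent of the list and $b>\alpha$, so Chernoff bounds give failure probability at most $e^{-n_1\alpha/64}$ for each set.
\end{enumerate}
Assume both events. Because of \textsc{skip}, a selected set has score at most $3\rho/2=\alpha/(8T)$. So $\hat e(V)$ increases by at most $\alpha/8$ in total. A selected set also has $\hat\cD_t(\DIS(V'))\le b/4+\alpha/8\le3b/8$. Hence $\cD_\cX(\DIS(V))\le b$ throughout.

It remains to show that $b$ reaches $\alpha$. At the start of a round, let $h_V\in V$ attain $\hat e(V)$. Call the round \emph{lucky} if $V^*=V\cap C_Y(h_V)$ satisfies
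\[
\cD_\cX(\DIS(V^*))\le\tfrac18\max\{\cD_\cX(\DIS(V)),\alpha\}.
\]
Given the past, and without assuming the two events, a round is lucky with probability at least $1/2$. This is immediate if $\cD_\cX(\DIS(V))\le\alpha/8$. Otherwise the choice of $M$ ensures that all $32k$ calls are answered, except with probability $1/4$. The answers are then i.i.d.\ from $\mu=\cD_\cX(\cdot\mid\DIS(V))$. By Lemma~\ref{lem:loo} and Markov's inequality, $\mu(\DIS(C_Y(h_V)))\le1/8$ except with probability $1/4$. Finally, $\DIS(V^*)\subseteq\DIS(V)\cap\DIS(C_Y(h_V))$.

On the two events, a lucky round has $s(V^*)=0$. Then \textsc{skip} is not selected, and $b$ is halved. By Hoeffding's inequality, the probability of running $T$ rounds with fewer than $T/4$ lucky ones is at most $e^{-T/8}\le\beta/3$. Since $T/4\ge\log_2(2/\alpha)$, the algorithm ends with $b\le\alpha$. Then $\Dis(\hat h,h_V)\le\alpha$ for the final $V$, and we take $h=h_V$.
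\end{proof}

\subsection{No Rate between Logarithmic and Linear}\label{sec:gap}

We now turn to arbitrary classes, for which no geometry is available.

\begin{theorem}[Gap theorem]\label{thm:gap}
If $(m_\cH(\alpha_0)+1)\,\alpha_0\le1/4000$ for some $\alpha_0>0$, then $m_\cH(\alpha)=O(\log(1/\alpha))$. The resulting learner has crowd size and private sample size polynomial in $1/\alpha$.
\end{theorem}

The idea is as follows. Mix a small amount of a distribution $B$ into a distribution $A$, with weight much larger than $\alpha_0$ and much smaller than $1/m$. The learner has to classify $B$ well. If it never posts a call that favors $B$, it is unlikely to see a volunteer from $B$, so it succeeds with volunteers from $A$ alone. If it does post such a call, it has privately found a region that contains much more of $B$ than of $A$, and we can afford to abstain there.

\begin{lemma}[Learning with abstention under covariate shift]\label{lem:abstain}
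Under the hypothesis of Theorem~\ref{thm:gap}, there is a number $m_1$ and, for every $\delta$, a $(1,\delta)$-DP algorithm with the following property. Let $A$ and $B$ be any two distributions labeled by the same member of $\cH$. The algorithm receives $m_1$ i.i.d.\ public unlabeled points from $A$, and $\mathrm{polylog}(1/\delta)$ private examples from each of $A$ and $B$. With probability at least $19/20$, it returns a confidence function $\omega:\cX\to[0,1]$ and a classifier $h$ such that
\[
A(1-\omega)\le\tfrac1{10},\qquad B\big(\omega(x)\1[h(x)\ne y]\big)\le\tfrac1{10}.
\]
\end{lemma}
\begin{proof}
Take the learner of Definition~\ref{def:complexity} for $\alpha_0$, with parameters $(n,m,M)$. Put $\gamma=1/(48(m+1))$ and $\kappa=1/(3M)$. Start with $\omega\equiv1$, and run at most $100M$ phases of the following form.
\begin{enumerate}
\item Let $\cD'=\gamma\,\omega B+(1-\gamma B(\omega))A$, where $\omega B$ has density $\omega$ with respect to $B$. This is a realizable distribution, and one example from it can be made from one example of $A$ and one of $B$. Start the learner on $n$ fresh examples from $\cD'$.
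\item When the learner posts a call $g$, estimate $\Delta(g)=B(g\omega)-10A(g)$ to within $\kappa$. If the estimate exceeds $2\kappa$, \emph{update} $\omega\leftarrow\omega(1-g)$ and end the phase. Otherwise answer the call, using $M$ fresh public points as the crowd.
\item If the learner outputs $h$, estimate $B(\omega\1[h(x)\ne y])$ to within $1/40$. If the estimate is at most $3/40$, \emph{accept} and return $(\omega,h)$.
\end{enumerate}
If no phase accepts, return a fixed pair. Each integral is estimated on fresh examples by the Laplace mechanism with privacy parameter $1$. A number of examples independent of $\delta$ makes all estimates accurate except with probability $1/40$. We use at most $m_1=100mM^2$ public points.

Each private example affects one input record of one subroutine, which is either a run of the learner or an estimate. With the other examples fixed, the rest of the algorithm only answers that subroutine's calls and post-processes its transcript. So the algorithm is $(1,\delta)$-DP.

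For utility, replace every inaccurate estimate by the true value. This changes the process with probability at most $1/40$. An update decreases $B(\omega)$ by $B(g\omega)>\kappa+10A(g)$. Hence there are fewer than $3M$ updates, and $A(1-\omega)\le\sum_{\text{updates}}A(g)\le1/10$. An accepted pair also satisfies the second bound.

We claim that, given the past, each phase updates or accepts with probability at least $1/2$. In a phase that does neither, every call satisfies $\Delta(g)\le3\kappa=1/M$, and the output has $B(\omega\1[h(x)\ne y])>1/20$. Couple the simulated run with a true run of the learner on $\cD'$, using the same private sample and coins. If $\Delta(g)\le1/M$, then
\[
\int g\,d|A-\cD'|\le\gamma\big(B(g\omega)+A(g)\big)\le\gamma\big(11A(g)+1/M\big).
\]
By Lemma~\ref{lem:answer}(b), the answers to such a call differ with probability at most $12\gamma$. The total over $m$ calls is at most $1/4$. In the true run, $\E[B(\omega\1[h(x)\ne y])]\le\alpha_0/\gamma$. So this error exceeds $1/20$ with probability at most $960(m+1)\alpha_0\le1/4$. The claim follows.

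If no phase accepts, then fewer than $3M$ of the $100M$ phases update or accept. By Hoeffding's inequality, this has probability less than $1/40$.
\end{proof}

We boost this primitive with two weightings. One depends on labels and is applied only to private data. The other depends only on features and is posted as a call.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $\cD$ be realizable. For $t=1,\dots,T+1$ define
\[
u_t(x)=\prod_{s<t}\big(1-\omega_s(x)/2\big),\qquad
v_t(x,y)=\prod_{s<t}\big(1+\omega_s(x)\1[h_s(x)\ne y]\big).
\]
For $t\le T$, obtain $(\omega_t,h_t)$ from Lemma~\ref{lem:abstain} with $A\propto u_t\cD$ and $B\propto v_t\cD$. Output the majority vote $\hat h$ of the $h_t(x)$ with weights $\omega_t(x)$.

The public points are obtained by posting $u_t$ a total of $m_1$ times. Each private example is obtained by rejection sampling from its own batch of records, reserved in advance. The acceptance probability is $u_t$ for $A$ and $2^{-T}v_t$ for $B$. A fixed default is used if a call is unanswered or a batch is exhausted. All acceptance probabilities are at least $2^{-T}$. So crowds of size $O(2^T\log(m_1+2))$, and batches of size $2^T$ times a logarithm of the number of examples required, make the probability of any default in a round at most $1/20$. Each record affects one example in one round, so the learner is $(1,\delta)$-DP.

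Given the past, both bounds of Lemma~\ref{lem:abstain} hold with probability at least $9/10$. Both quantities therefore have conditional expectation at most $1/5$. Induction on $t$ gives
\[
\E[\cD(u_{T+1})]\le0.6^T,\qquad \E[\cD(v_{T+1})]\le1.2^T .
\]
Fix $(x,y)$. Let $a=\sum_t\omega_t(x)$ be the total weight of the votes, and $a'$ the weight of the wrong ones. For $z\in[0,1]$ we have $1-z/2\ge2^{-z}$ and $1+z\ge2^z$. Hence $u_{T+1}\ge2^{-a}$ and $v_{T+1}\ge2^{a'}$. If $\hat h(x)\neq y$, then $a'\ge a/2$, so $u_{T+1}v_{T+1}^2\ge1$. By H\"older's inequality,
\[
\E[\Err(\hat h)]\le\E\big[\cD(u_{T+1}^{1/3}v_{T+1}^{2/3})\big]\le(0.6\cdot1.2^2)^{T/3}=0.864^{T/3}.
\]
Thus $T=O(\log(1/\alpha))$ suffices. The learner makes $m_1T$ calls, and its crowd size does not depend on $\delta$. It uses $\mathrm{poly}(1/\alpha)\,\mathrm{polylog}(1/\delta)$ private records.
\end{proof}

\begin{remark}[An operational characterization]\label{rem:char}
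The last proof uses only the conclusion of Lemma~\ref{lem:abstain}. So $m_\cH(\alpha)=O(\log(1/\alpha))$ holds if and only if that conclusion holds. The conclusion involves only passive public data and constant accuracy.
\end{remark}

\subsection{Lower Bounds}\label{sec:lower}

Say that $\cH$ \emph{has $r$ free alternations} if for every $\Lambda$ there are points $x_1,\dots,x_\Lambda$ such that, for every $r$-element set $C\subseteq\{1,\dots,\Lambda-1\}$, some $h\in\cH$ has $h(x_i)\ne h(x_{i+1})$ exactly for $i\in C$. By (F2), a class of infinite Littlestone dimension has one free alternation. Halfspaces in $\R^r$ have $r$: take $x_i=(i,i^2,\dots,i^r)$ and a polynomial with roots at $c+1/2$ for $c\in C$.

\begin{theorem}[Logarithmic lower bound]\label{thm:log}
Let $\cH$ have $r\ge 1$ free alternations. For every $(\epsilon,\delta)$-DP learner with parameters $(n,m,M)$, where $\epsilon<\infty$ and $n\delta\le1/8$, some realizable distribution has
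\[
\E[\Err(\hat h)]\ge\tfrac1{10}\,e^{-16m/r}.
\]
\end{theorem}

On a suitable support, a private call has nearly constant density between consecutive volunteers, because a jump anywhere else would locate an unpublished record. The learner can choose which gap to sample from, but it cannot aim within the gap. Each volunteer therefore typically narrows one gap by only a constant factor. The proof is in Appendix~\ref{app:log}.

For the linear lower bound we use the non-bipartite Ramanujan graphs of \citet{lps1988}. For arbitrarily large $\Delta$, these include finite $\Delta$-regular graphs of arbitrarily large girth in which every eigenvalue of the random walk, other than the simple eigenvalue $1$, has modulus at most $2/\sqrt\Delta$. Let $\cX$ be the disjoint union of their vertex sets. Let $\cH_{\rm path}$ consist of the indicators of paths whose length is less than half the girth of their graph.

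This class has VC dimension two. It shatters the endpoints of an edge. If three vertices lie on one short path, then every short path through the outer two contains the middle one, so the three are not shattered.

\begin{theorem}[Linear lower bound]\label{thm:linear}
For every $(\epsilon,\delta)$-DP learner with parameters $(n,m,M)$, where $\epsilon<\infty$ and $n\delta\le1/8$, some distribution realizable by $\cH_{\rm path}$ has
\[
\E[\Err(\hat h)]\ge\frac1{25(m+1)}.
\]
\end{theorem}

The hard distribution hides a random path, with weight of order $1/m$, among uniformly random vertices. Privacy and expansion together prevent any call from favoring the path. The proof is in Appendix~\ref{app:linear}.

\subsection{The Agnostic Setting and Proof of the Trichotomy}\label{sec:agnostic}

When labels are the resource, noise usually destroys the exponential savings of active learning \citep{hanneke2014}. This does not happen for volunteers.

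\begin{lemma}[Noise requires no additional volunteers]\label{lem:agnostic}
For every VC class, $m_\cH(\alpha)\le m_\cH^{\rm ag}(\alpha)\le m_\cH(\alpha/3)$.
\end{lemma}
The proof is in Appendix~\ref{app:agnostic}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:agnostic}, it suffices to consider $m_\cH$. If the Littlestone dimension is finite, (F2) gives case (i). Otherwise we apply Theorem~\ref{thm:log} with $r=1$. This is possible because $n\delta\to0$ as $\delta\to0$ in Definition~\ref{def:complexity}. It gives $m_\cH(\alpha)\ge\frac1{16}\ln\frac1{10\alpha}$.

We also have $m_\cH(\alpha)=O(d/\alpha)$ by the passive method of \citet{hklm2022}. Draw $\lceil2d/\alpha\rceil$ public points, and run the learner of (F3) on each labeling of them that $\cH$ realizes. One of the resulting classifiers has expected error at most $\alpha/2$. Select among them by (F1), using enough private examples.

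If some $\alpha_0$ satisfies the hypothesis of Theorem~\ref{thm:gap}, we are in case (ii). If none does, then $m_\cH(\alpha)>1/(4000\alpha)-1$ for all $\alpha$, and we are in case (iii). Theorem~\ref{thm:tame} with $\beta=\alpha$ excludes case (iii) for definable classes. Theorem~\ref{thm:linear} places $\cH_{\rm path}$ in case (iii).
\end{proof}

\section{Conclusion}

For halfspaces, neural networks and other definable models, the $\Omega(1/\alpha)$ lower bound on public data comes from sampling passively. A learner that recruits its public sample needs only $O(W\log(1/\alpha))$ volunteers, while every private record keeps pure DP. For a general VC class that needs public data, recruitment either gives a logarithmic rate or saves at most a constant factor.

Three questions remain open. We do not have a combinatorial parameter that separates cases (ii) and (iii), only the characterization in Remark~\ref{rem:char}. We do not know whether $\log N$ in Theorem~\ref{thm:tame} can be made polynomial in the size of a deep network. Finally, the algorithms of \citet{liu2021} use only standard learning oracles, and we do not know whether our savings can be obtained with such oracles.

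\appendix

\section{Deferred Proofs of the Lower Bounds}

Both proofs use Ramsey's theorem together with the following calculation.

\begin{lemma}[Averages of homogeneous vectors]\label{lem:avg}
Let $Z,Z'$ be disjoint sets of size $K$. Let $(\xi_z)_{z\in Z\cup Z'}$ be vectors of norm at most $1$ in a real Hilbert space. Suppose that, for some $c\ge0$, $\langle\xi_z,\xi_{z'}\rangle\in[c,c+1/K]$ for all $z\ne z'$. Then the averages over $Z$ and $Z'$ are at squared distance at most $4/K$.
\end{lemma}
\begin{proof}
The squared distance times $K^2$ is at most $2K+2K(K-1)(c+1/K)-2K^2c\le4K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:log}}\label{app:log}

Identify $x_i$ with $i$, and write $g_{m+1}=\hat h$. Consider a finite set $\Gamma$ of these points whose size is divisible by $2r$. Split it into $2r$ consecutive \emph{sides} of equal size. Let $\cD$ be uniform on $\Gamma$, with labels that change exactly between sides $2j-1$ and $2j$, for $j=1,\dots,r$. We call these $r$ places \emph{cuts}. The labels can be chosen so that $\cD$ is realizable.

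A \emph{gap at time $t$} is a maximal interval of $\Gamma$ that contains no answer from a round before $t$. Call $g_t$ \emph{$\zeta$-flat} if for each such gap there is $\theta\in[0,1]$ with
\[
|\cD(g_t\1_I)-\theta\,\cD(I)|\le\zeta\quad\text{for all intervals $I$ in that gap.}
\]

\begin{lemma}[Private calls are flat]\label{lem:flat}
For every $\zeta>0$ there is such a set $\Gamma$, with $|\Gamma|\ge1/\zeta$, for which $g_1,\dots,g_{m+1}$ are all $\zeta$-flat with probability at least $1-n\delta-\zeta$.
\end{lemma}
\begin{proof}
There are $n'=n+mM$ individuals in the private sample and the crowds. Let $L$ be a large multiple of $2r$, and let $K=L^5$. All $o(1)$ terms refer to $L\to\infty$.

\textbf{Step 1: a homogeneous support.} Fix distinct positions for the individuals, labels for the private ones, and two more positions $a,b$. These determine $\E[g_t(a)g_t(b)]\in[0,1]$, where the expectation is over the coins of the learner and the crowds. Color each set of $n'+2$ positions by these numbers, rounded down to multiples of $1/K$, for all $t$, all labelings, and all assignments of ranks to roles. The number of colors does not depend on $\Lambda$. For large $\Lambda$, Ramsey's theorem gives a set $\Gamma$ of size $LK$ on which the color is constant. Split $\Gamma$ into $L$ consecutive blocks of size $K$. Let $\theta_t(\ell)$ be the average of $g_t$ on block $\ell$.

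\textbf{Step 2: jumps occur only at individuals.} Run the learner on $\cD$. With probability $1-o(1)$, the individuals occupy distinct and pairwise non-adjacent blocks, other than the first and the last. Condition on such positions. Consider two unoccupied blocks with no individual between them. Lemma~\ref{lem:avg}, applied to the random variables $g_t(a)$, gives $\E[(\theta_t(\ell)-\theta_t(\ell'))^2]\le4/K$. Except with probability $4(m+1)L^4/K=o(1)$, all these differences are at most $1/L$. Define
\[
J_t=\{\ell:1<\ell<L,\ |\theta_t(\ell-1)-\theta_t(\ell+1)|>1/L\},\qquad J=\textstyle\bigcup_tJ_t.
\]
Then every block in $J$ is occupied or adjacent to an occupied block, so $|J|\le3n'$.

\textbf{Step 3: jumps occur only at earlier volunteers.} The set $J$ is a function of the transcript. For a private individual, consider the event that their block lies in $J$ and $|J|\le3n'$. If the learner is given an independent copy of the record instead, this event has probability at most $3n'/L$. By DP, its true probability is at most $3e^\epsilon n'/L+\delta$.

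Now consider a crowd member who has not been published before round $t$. Then $g_t$ is the same as in the run where this member always declines. In that run, $J_t$ is independent of the member's position. So the probability that the member is unpublished before round $t$, lies in a block of $J_t$, and $|J_t|\le3n'$, is at most $3n'/L$.

Altogether the bad events have probability at most $n\delta+o(1)$. Outside them, any two unoccupied blocks in the same gap at time $t$ are joined by at most $2n'+1$ steps, each changing $\theta_t$ by at most $1/L$. An interval consists of whole unoccupied blocks and parts of at most $n'+2$ other blocks. Hence $g_t$ is $(3n'+3)/L$-flat. Take $L$ large.
\end{proof}

We now prove the theorem. Put $R=16m/r+1$, and take $\Gamma$ from Lemma~\ref{lem:flat} with a small $\zeta\le\min\{1/8,1/(6rMR)\}$. For each side $\sigma$, let $I_\sigma$ be the longest interval of that side which starts at its cut and contains no answer so far. Let $a_\sigma=\cD(I_\sigma)$. Initially $a_\sigma=1/(2r)$, and each answer changes at most one $a_\sigma$.

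Condition on the past up to the posting of a $\zeta$-flat call $g_t$, and fix $u\in(0,1]$. The answers that reduce $a_\sigma$ below $ua_\sigma$ form a subinterval of $I_\sigma$ of mass at most $ua_\sigma+\zeta$. By flatness, the integral of $g_t$ over it is at most $u\,\cD(g_t\1_{I_\sigma})+3\zeta$. Summing over the sides and applying Lemma~\ref{lem:answer}(a), we get
\[
\P[\text{some $a_\sigma$ falls below $u$ times its current value}]\le u+6rM\zeta.
\]
If $g_t$ is flat and some $a_\sigma$ decreases in round $t$, let $X_t$ be the decrease of $\ln a_\sigma$, truncated at $R$. Otherwise let $X_t=0$. Then
\[
\E[X_t]\le\int_0^R(e^{-s}+6rM\zeta)\,ds\le2.
\]
With probability at least $1-n\delta-\zeta-1/4\ge1/2$, all the $g_t$ are flat and $\sum_tX_t\le8m$.

On this event, fewer than $r/2$ sides end with $a_\sigma<a:=e^{-16m/r}/(2r)$. So for at least $r/2$ cuts, both adjacent intervals $I_\sigma$ have mass at least $a$. These two intervals have opposite labels and lie in one gap. Since $\hat h$ is flat, its error on them is at least $\theta a+(1-\theta)a-2\zeta=a-2\zeta$. Therefore
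\[
\E[\Err(\hat h)]\ge\frac r4(a-2\zeta)=\frac18e^{-16m/r}-\frac{r\zeta}2,
\]
which proves the theorem for small $\zeta$.\qed

\subsection{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

Put $\gamma=1/(12(m+1))$, and fix a small $\zeta\le1/M$. We choose, in this order, large integers $L$ and $K$, a Ramsey number $\Lambda$, and one of the graphs, with girth greater than $2\Lambda$ and degree $\Delta$ much larger than $\Lambda$. An $o(1)$ term is one that these choices make arbitrarily small. Let $U$ be uniform on the vertices of the graph, and put $\lambda=2/\sqrt\Delta$.

Let $v=(v_1,\dots,v_\Lambda)$ be a stationary random walk. Except with probability $\Lambda/\Delta$ it never backtracks, and then it is a path in $\cH_{\rm path}$. We will choose $\Gamma\subseteq\{1,\dots,\Lambda\}$ of size $LK$, independently of $v$. Let $U_v$ be the law of $v_z$ for uniform $z\in\Gamma$. The distribution $\cD_v$ has marginal $(1-\gamma)U+\gamma U_v$, and gives label $1$ exactly to the vertices of the walk.

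We first study a \emph{decoy run}, in which all crowds are drawn from $U$. With probability $\gamma$, a private record is \emph{planted}, meaning that it equals $(v_z,1)$ for a uniform $z\in\Gamma$. Otherwise it is a uniform vertex with label $0$. Call a function $g$ \emph{balanced} if $|U_v(g)-U(g)|\le\zeta$. Let $\mathcal B$ be the set of pairs $(v,o)$, where $o$ is a transcript, for which some call in $o$ or its output $\hat h$ is not balanced. We show that $\Gamma$ can be chosen so that
\begin{equation}\label{eq:balanced}
\P[(v,o)\in\mathcal B]\le2n\delta+o(1)\quad\text{in the decoy run.}
\end{equation}

\textbf{Step 1: a homogeneous set of times.} A \emph{pattern} specifies which records are planted and the order of their times. Fix a pattern with $k\le n$ planted records. Average over the other records, the crowds and the coins. The law of the transcript is then an $(\epsilon,\delta)$-DP function of the $k$ planted vertices. There are finitely many such laws, so they have densities with respect to one probability measure $\nu$. For $z=(z_1<\dots<z_k)$, let $Q_z$ be the density for the vertices $v_{z_1},\dots,v_{z_k}$. It is a function of $(v,o)$, and
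\[
\xi_z=\sqrt{Q_z}
\]
is a unit vector in $L^2(\text{law of }v\times\nu)$.

For each pattern and each $i\le k$, color the set $\{z_1<\dots<z_{k+1}\}$ by the inner product of the two vectors obtained by omitting $z_i$ and by omitting $z_{i+1}$, rounded down to a multiple of $1/K$. The numbers of colorings and colors do not depend on $\Lambda$ or on the graph. So for large $\Lambda$ there is a set of $(L+n)K$ times that is homogeneous for all of them. Split it into consecutive blocks of size $K$. Let $\Gamma$ consist of the first $L$ blocks, and call the last $n$ blocks \emph{spare}.

Except with probability $n^2/L$, the planted times lie in distinct blocks. Condition on the pattern and on these blocks $Z_1<\dots<Z_k$. Then $z$ is uniform on $Z=Z_1\times\dots\times Z_k$ and independent of $v$. Let $\bar\xi_Z$ and $\bar Q$ be the averages of $\xi_z$ and $Q_z$ over $z\in Z$.

\textbf{Step 2: $\bar\xi_Z$ hardly depends on the walk.} Replace $Z_k$ by the last spare block, then $Z_{k-1}$ by the preceding one, and so on. Apply Lemma~\ref{lem:avg} with the other coordinates fixed, and then average over them. This shows that each replacement moves the average by at most $2/\sqrt K$. We reach a product $Z'$ of spare blocks with $\|\bar\xi_Z-\bar\xi_{Z'}\|\le2n/\sqrt K$.

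Put $\psi=\E_v[\bar\xi_Z]$, $F=\bar\xi_Z-\psi$ and $F'=\bar\xi_{Z'}-\E_v[\bar\xi_{Z'}]$. All three have norm at most $1$, and $\|F-F'\|\le2n/\sqrt K$. Let $j=\max\Gamma$. The function $F$ depends on the walk only up to time $j$, and $F'$ only from time $j+1$ on. By the Markov property, $\langle F,F'\rangle$ is unchanged if we replace $F$ by its conditional expectation given $(v_j,o)$ and $F'$ by its conditional expectation given $(v_{j+1},o)$. Both have mean zero for each $o$, so the eigenvalue bound gives $\langle F,F'\rangle\le\lambda$. Hence
\[
\|F\|^2=\langle F,F-F'\rangle+\langle F,F'\rangle\le2n/\sqrt K+\lambda=o(1).
\]

\textbf{Step 3: privacy bounds the density.} Fix $v$. Let $Q^{(i)}$ be the average of $Q_z$ over $z_{i+1},\dots,z_k$, so that $Q^{(0)}=\bar Q$ and $Q^{(k)}=Q_z$. Given $z_1,\dots,z_i$, the transcript has density $Q^{(i)}$. Averaging the DP inequality gives $Q^{(i)}(E)\le e^\epsilon Q^{(i-1)}(E)+\delta$ for every event $E$. For $E=\{Q^{(i)}>2e^\epsilon Q^{(i-1)}\}$ this yields $Q^{(i)}(E)\le2\delta$. So, except with probability $2n\delta$,
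\[
Q_z\le C\bar Q,\qquad\text{where } C=(2e^\epsilon)^n.
\]

\textbf{Step 4: the decoy run is balanced.} Where $Q_z\le C\bar Q$, we have $Q_z\le\sqrt{C\bar Q}\,\xi_z$. Since $\sqrt{\bar Q}$ is a unit vector, the Cauchy--Schwarz inequality gives
\[
\P[(v,o)\in\mathcal B]\le2n\delta+\sqrt C\,\big\langle\sqrt{\bar Q},\1_{\mathcal B}\bar\xi_Z\big\rangle
\le2n\delta+\sqrt C\big(\|\1_{\mathcal B}\psi\|+\|F\|\big).
\]
For a fixed function $g$ with values in $[0,1]$, the variable $U_v(g)$ has mean $U(g)$ and variance at most $1/(LK)+\lambda$. By Chebyshev's inequality, for each fixed $o$,
\[
\P_v[(v,o)\in\mathcal B]\le(m+1)\big(1/(LK)+\lambda\big)/\zeta^2=o(1).
\]
Since $\psi$ depends only on $o$, it follows that $\|\1_{\mathcal B}\psi\|=o(1)$. This proves \eqref{eq:balanced}.

\textbf{Step 5: the true run.} Couple the run on $\cD_v$ with the decoy run. The private samples agree unless a uniform vertex falls on the walk, which has probability at most $n\Lambda/\Delta$. For a balanced call $g$,
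\[
\int g\,d\big|U-(\cD_v)_\cX\big|\le\gamma\big(2U(g)+\zeta\big).
\]
By Lemma~\ref{lem:answer}(b), the answers to it differ with probability at most $3\gamma$. So with probability at least $1-2n\delta-3m\gamma-o(1)\ge1/2-o(1)$, the walk is a path and the output $\hat h$ of the true run is balanced. In that case, with $\theta=U(\hat h)$,
\[
\Err(\hat h)\ge(1-\gamma)(\theta-\Lambda/\Delta)+\gamma(1-\theta-\zeta)\ge\gamma-\zeta-\Lambda/\Delta.
\]
Some path $v$ therefore has expected error at least $(\gamma-\zeta)/2-o(1)$. For small $\zeta$ this is at least $1/(25(m+1))$.\qed

\section{Deferred Proof of Lemma~\ref{lem:agnostic}}\label{app:agnostic}

The first inequality is immediate. For the second, take a realizable learner with parameters $(n,m,M)$ and expected error $\eta=\alpha/3$. Put $k=mM+1$.

\textbf{The algorithm.} We use a labeled private sample $S_0$ of size $n_0$, and a tuple $U$ of $N\ge n$ further private points whose labels are ignored. Let $L(h)$ be the number of mistakes of $h$ on $S_0$. For each labeling $\sigma$ of $U$ realized by $\cH$, put
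\[
q_U(\sigma)=\max\{e^{-L(h)/2}:h\in\cH,\ h|_U=\sigma\},\qquad Z(U)=\sum_\sigma q_U(\sigma).
\]
Draw $\sigma$ with probability $q_U(\sigma)/Z(U)$. Run the realizable learner on the first $n$ points of $U$, labeled by $\sigma$. Post its calls and return its output.

\textbf{Privacy.} The algorithm is $(1,0)$-DP in $S_0$ by (F1). Suppose $U$ and $U'$ differ in one entry, and let $U^-$ be their common part. A labeling $\sigma^-$ of $U^-$ has one or two extensions, whose total weight lies between $q_{U^-}(\sigma^-)$ and $2q_{U^-}(\sigma^-)$. So its probabilities under $U$ and $U'$ are within a factor $4$. Given $\sigma^-$, the learner's two inputs differ in at most one record. Thus $\P_U[E]\le4e\,\P_{U'}[E]+\delta$.

To reduce the factor $4e$, choose each entry of $U$ uniformly from its own batch of ten records. Let $p$ and $p'$ be the probabilities of $E$ when the changed record is chosen, in its two versions. Let $p''$ be the probability when another record of that batch is chosen. Then $p\le4e\min\{p',p''\}+\delta$, so
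\[
\frac{p+9p''}{10}\le\Big(1+\frac{4e-1}{10}\Big)\frac{p'+9p''}{10}+\delta .
\]
The factor is less than $e$, so the algorithm is $(1,\delta)$-DP.

\textbf{Adding the crowds to $U$.} Let $U^+$ consist of $U$, the $mM$ crowd members and a fresh test point $x$, whose true label is $y$. In an ideal experiment, we draw a labeling $\sigma^+$ of $U^+$ with probability proportional to $q_{U^+}$, and use its restriction in place of $\sigma$. The restriction equals a given $\sigma$ with probability at least $q_U(\sigma)/Z(U^+)$. So the two experiments are within total variation distance $\E[1-Z(U)/Z(U^+)]$.

To bound this, let $\cH_s=\{h:e^{-L(h)/2}>s\}$. For every tuple $Y$, the number $Z(Y)$ is the integral over $s\in(0,1)$ of the number of labelings of $Y$ by $\cH_s$. Applying (F3) to each $\cH_s$ gives
\[
\sum_i\big(Z(Y)-Z(Y\text{ without entry }i)\big)\le d\,Z(Y).
\]
By exchangeability, deleting the last of $j$ i.i.d.\ points reduces $Z$ by an expected fraction at most $d/j$. Deleting $k$ points in turn gives $\E[1-Z(U)/Z(U^+)]\le kd/N$.

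\textbf{Accuracy of the ideal experiment.} The entries of $U^+$, together with their true labels and their labels under $\sigma^+$, are exchangeable. Given their multiset, the learner's input, the crowds and the test point are a sample without replacement from the empirical distribution of $(U^+,\sigma^+)$. This distribution is realizable. Comparing with sampling with replacement gives
\[
\P[\hat h(x)\ne\sigma^+(x)]\le\eta+(n+k)^2/N.
\]
Let $h^+$ attain $q_{U^+}(\sigma^+)$. Then $\P[\sigma^+(x)\ne y]$ is the expected empirical risk of $h^+$ on $U^+$ with the true labels. Apply (F1) with Sauer's lemma, and uniform convergence on both $S_0$ and $U^+$. This gives
\[
\P[\sigma^+(x)\ne y]\le\inf_{h\in\cH}\Err(h)+O\Big(\frac{d\log(N+k)}{n_0}+\sqrt{\frac d{n_0}}+\sqrt{\frac dN}\Big).
\]
Choose $N$, and then $n_0$, so that the last term and $((n+k)^2+kd)/N$ are each at most $\eta$. The expected excess risk is then at most $3\eta=\alpha$. The private sample size is polynomial in $n,k,d$ and $1/\eta$, so it remains polylogarithmic in $1/\delta$. The number of calls and the crowd size are unchanged.\qed

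\end{document}
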